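# Sharp Enlargement Thresholds for Contextual Bandits in Normed Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial contextual bandits against policies whose decision boundary is covered by $N$ balls. The learner is excused on contexts that fall in these balls after their radii are multiplied by $\xi$. In euclidean space of fixed dimension, any $\xi>1$ is known to give regret $\tilde{\mathcal O}(\sqrt{NKT})$ over $T$ trials with $K$ actions. We ask how large $\xi$ must be when the contexts come from an arbitrary convex set of unbounded dimension.

In every normed space, $\xi>3$ gives regret $\tilde{\mathcal O}(\sqrt{N^\alpha KT})$, where $\alpha$ depends only on $\xi$ and tends to $1$ as $\xi$ grows. For every $\ell_p$ we find the exact threshold, below which a single ball forces linear regret. It equals $2^{1/p}$ for $1\le p\le2$, tends to $1+\sqrt2$ as $p\to\infty$, and equals $3$ at $p=\infty$. For the euclidean norm we also characterise the minimax regret in each dimension by the size of optimal spherical codes. Our algorithm is not computationally efficient.

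## 1 Introduction

We consider contextual bandits in which an adversary chooses both the contexts and the losses. Pasteris, Dwyer, Hicks & Mavroudis (henceforth PDHM) introduced a geometric benchmark for this problem. Cover the decision boundary of a comparator policy by $N$ balls of any sizes, enlarge each by a factor $\xi$, and let $\mathcal M$ be the set of trials whose contexts lie in an enlarged ball. When tuned, their algorithm HNN has regret
$$|\mathcal M|+\tilde{\mathcal O}\big(\sqrt{NKT}\big)$$
for every $\xi>1$. They also show that no algorithm achieves this with $\xi=1$.

Their upper bound concerns a euclidean ball of constant dimension. Its proof uses a packing number that is exponential in the dimension for every $\xi$. The benchmark itself, however, makes sense for any convex set in any normed space, and $N$ can be small even in infinite dimension. For example, let the contexts come from two distant balls of equal radius in Hilbert space. Inside their convex hull, one ball covers the bisecting hyperplane.

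We therefore ask: **how much enlargement is needed if nothing is assumed about the dimension or the shape of the context set?** It is not evident that any finite factor suffices. On a star-shaped metric tree none does, because an arbitrarily small ball at the hub separates all the arms.

We show that normed spaces behave differently. Any factor above $3$ suffices in all of them, and each $\ell_p$ has a sharp threshold:

| Norm | $\ell_1$ | $\ell_p$, $1\le p\le 2$ | $\ell_2$ | $\ell_p$, $p\to\infty$ | $\ell_\infty$ |
|---|---|---|---|---|---|
| Threshold | $2$ | $2^{1/p}$ | $\sqrt2$ | tends to $1+\sqrt2$ | $3$ |

Below the threshold, one ball and an empty set $\mathcal M$ force regret $T/2$. Above it, the regret beyond $|\mathcal M|$ is $\tilde{\mathcal O}(\sqrt{KT})$ times a polynomial in $N$. In Hilbert space the optimal rate $\sqrt{NKT}$ holds for every $\xi$ above the threshold.

The upper bounds use no volume argument. Seen from a context outside the enlarged balls, the points behind any one ball lie near a single ray. Hence a small cover constrains the contexts themselves, whatever the ambient dimension.

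### 1.1 Additional Related Work

Nearest neighbour rules for arbitrary sequences were analysed by Kulkarni & Posner (1995) and more recently by Dasgupta & So (2024). Pasteris et al. (2023) introduced the adversarial bandit version on which HNN is built. These works, and the general metric bound of PDHM, use covers or packings of the contexts. Christiansen (2013) bounds the number of examples stored by the condensed rule of Hart (1968) through a perceptron margin. We know of no earlier study of the least enlargement that a boundary cover needs.

Our algorithm combines standard parts. Its prediction rule is that of Littlestone (1988), whose multiclass and partial versions appear in Daniely et al. (2015) and Alon et al. (2021). We turn it into experts as in Ben-David et al. (2009), and run EXP4 (Auer et al., 2002) on them, as Daniely & Helbertal (2013) do for bandit classification. Our contribution is the geometric analysis.

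The scatterings of Section 5.2 were introduced for clustering by Abbasi et al. (2023). Splitting them into two types by Ramsey's theorem, as we do in Appendix F, is also a known device; see Bourneuf & Pilipczuk (2025). The constant $\sqrt2$ reflects the transition in the size of spherical codes at a right angle (Rankin, 1955). It also arises in furthest neighbour search (Goel et al., 2001). Appendix E is in the spirit of the region-growing argument of Awerbuch & Peleg (1990).

### 1.2 Notation

Let $[n]:=\{1,\dots,n\}$. Throughout, $E$ is a nonzero real normed space, $\mathcal B(v,r)$ is a closed ball, and $[x,x']$ is a segment. The notation $\tilde{\mathcal O}$ hides logarithms of $N$, $K$ and $T$. Unless stated otherwise, hidden constants depend only on the enlargement factors in the statement and on the constant $C$ below. Lower bounds written with $\Omega$ hold once $T$ exceeds such a constant.

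## 2 Problem Description

There are $K\ge2$ actions and $T\ge3$ trials. In advance, Nature chooses a convex set $\mathcal X\subseteq E$ of diameter at most $1$, contexts $x_1,\dots,x_T\in\mathcal X$, and losses $\ell_{t,a}\in[0,1]$. On trial $t$, Learner sees $x_t$, draws an action $a_t$, and observes $\ell_{t,a_t}$. The random losses allowed by PDHM are handled by conditioning on their values.

A *policy* is a vector $\boldsymbol y\in[K]^T$ that gives equal contexts equal actions. The regret against it is
$$R(\boldsymbol y):=\sum_{t\in[T]}\mathbb E[\ell_{t,a_t}-\ell_{t,y_t}].$$

We use the definitions of PDHM with $\mathcal X$ in place of their ball. An *extension* of $\boldsymbol y$ is a map $\tilde y:\mathcal X\to[K]$ with $\tilde y(x_t)=y_t$ for all $t$. Its *decision boundary* is the set of points of $\mathcal X$ at which it is not locally constant. A *boundary cover* is a family of balls $\mathcal B(v_i,r_i)$ covering the decision boundary of some extension. Given $\xi>1$, its *margin* is
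$$\mathcal M:=\Big\{t\in[T]\;\Big|\;x_t\in\bigcup_i\mathcal B(v_i,\xi r_i)\Big\}.$$
As in PDHM, all radii are at least $r_0:=T^{-C}$. We take the constant $C$ to be at least $2$.

We study the minimax value
$$\mathcal R_E(N,\xi):=\inf_{\text{Learner}}\ \sup\ \big(R(\boldsymbol y)-|\mathcal M|\big).$$
The supremum is over Nature's choices, all policies, and all their boundary covers with at most $N$ balls. Our upper bounds apply in particular when $\mathcal X$ is a ball. Our lower bounds use the freedom to choose $\mathcal X$.

## 3 The Algorithm

### 3.1 Mistake Trees

A finite sequence of pairs $(x_t,y_t)\in E\times[K]$ is *admissible* if its points have diameter at most $1$ and there are at most $N$ balls, of radii at least $r_0$, such that:

- no $x_t$ lies in the $\xi$-enlargement of any of the balls;
- whenever $y_s\ne y_t$, the segment $[x_s,x_t]$ meets one of the balls.

We call these balls a *witness*. Subsequences of admissible sequences are admissible.

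A *mistake tree* is a complete binary tree with a point of $E$ at each internal vertex and distinct actions on the two edges below it, such that every root-to-leaf path is admissible. Let $L$ be the greatest depth of a mistake tree.

For an admissible sequence $\sigma$, define $L(\sigma)$ in the same way, but require each path to be admissible after it is appended to $\sigma$. For inadmissible $\sigma$, put $L(\sigma):=-1$. Let $\pi(\sigma,x)$ be the least action $a$ that maximises $L(\sigma\cdot(x,a))$, where the dot denotes appending.

### 3.2 The Experts

There is one expert for each list of at most $L$ trial–action pairs with distinct trials. It keeps a sequence $\sigma$, initially empty.

---

**Algorithm: An expert on trial $t$.**

1. If its list contains a pair $(t,a)$, advise $a$ and append $(x_t,a)$ to $\sigma$.
2. Otherwise, advise $\pi(\sigma,x_t)$.

---

Learner runs EXP4 on these experts.

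**Theorem 3.1.** *If $L$ is finite then $\mathcal R_E(N,\xi)\in\mathcal O\big(\sqrt{LKT\ln(KT)}\big)$.*

*Proof.* See Appendix A. $\square$

This strategy depends on $E$, $N$ and $\xi$, and uses up to $(KT+1)^L$ experts. We make no claim about its running time.

## 4 Performance in Euclidean Space

We begin with the euclidean norm, where our results are most precise. Let $S(d,\xi)$ be the largest number of unit vectors in $\mathbb R^d$ whose pairwise midpoints have norm at most $1/\xi$. This is the size of an optimal spherical code with minimum angle $2\arccos(1/\xi)$.

### 4.1 Regret

**Theorem 4.1.** *Let $1<\xi'<\xi$. For every $d$,*
$$\mathcal R_{\mathbb R^d}(N,\xi)\in\tilde{\mathcal O}\Big(\sqrt{S(d+1,\xi')\,NKT}\Big).$$

*Proof.* See Appendix B. $\square$

The proof shows that $\pi$ can here be replaced by the nearest neighbour rule on $\sigma$. Learner then needs only the distances between contexts, as in PDHM.

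### 4.2 Lower Bound

The next theorem matches Theorem 4.1 up to logarithms, a shift of two in the dimension, and an arbitrarily small change in $\xi$.

**Theorem 4.2.** *Let $1<\xi<\xi''$. For every $d\ge2$,*
$$\mathcal R_{\mathbb R^d}(N,\xi)\in\Omega\Big(\min\Big\{T,\sqrt{S(d-1,\xi'')\,NKT}\Big\}\Big).$$
*Moreover, $\mathcal R_E(N,\xi)\in\Omega(\min\{T,\sqrt{NKT}\})$ in every normed space $E$.*

*Proof.* See Appendix C. $\square$

### 4.3 Comparison to HNN

The exponential constant in the guarantee of HNN can be removed entirely once $\xi>\sqrt2$.

**Corollary 4.3.** *If $\xi>\sqrt2$ then, uniformly over Hilbert spaces $E$ of finite or infinite dimension,*
$$\mathcal R_E(N,\xi)\in\tilde\Theta\big(\min\{T,\sqrt{NKT}\}\big).$$

*Proof.* Choose $\xi'\in(\sqrt2,\xi)$ and put $\mu:=1-2/\xi'^2>0$. The vectors counted by $S(d,\xi')$ have pairwise inner products at most $-\mu$. If there are $n$ of them, the squared norm of their sum is at most $n-n(n-1)\mu$. Hence $n\le1+1/\mu$ in every dimension.

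A mistake tree and the centres of its witnesses lie in a finite-dimensional subspace, so the bound on $L$ in Appendix B applies to $E$. The lower bound is Theorem 4.2. $\square$

For $\xi''<\sqrt2$ the minimum angle is acute, and the usual greedy construction gives codes of size exponential in $d$. So for $\xi<\sqrt2$, every algorithm pays a factor exponential in $d$ on some convex set, until its regret becomes linear.

## 5 Performance in General Normed Spaces

### 5.1 A Bound for Every Norm

**Theorem 5.1.** *Let $\xi>3$. Uniformly over all normed spaces $E$,*
$$\mathcal R_E(N,\xi)\in\tilde{\mathcal O}\big(\sqrt{N^\alpha KT}\big)$$
*for each of the following exponents:*

*(a) $\alpha=1+m_0$, where $m_0$ is the least integer with $((\xi-1)/2)^{m_0}>2$. In particular, $\alpha=2$ when $\xi>5$.*

*(b) $\alpha=1+1/\lfloor\log_4(\xi/8)\rfloor$, provided that $\xi\ge32$.*

*Proof.* See Appendices D and E. $\square$

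By Theorem 4.2, the exponent in (b) tends to the optimal value as $\xi$ grows.

### 5.2 The Threshold

We attach two constants to a norm.

- Let $\xi_-(E)$ be the supremum of those $\xi$ for which there are arbitrarily long sequences $z_1,\dots,z_n$ with $\|z_i\|\ge\xi$ for all $i$ and $\|z_i+z_j\|\le2$ for all $i\ne j$.
- A *$\xi$-scattering* is a sequence of pairs $(x_i,w_i)$ with $\|x_i-w_i\|\ge\xi$ for all $i$ and $\|x_j-w_i\|\le1$ for all $j<i$. Let $\xi_+(E)$ be the supremum of those $\xi$ for which there are arbitrarily long $\xi$-scatterings.

Taking $x_i=-w_i=z_i/2$ shows that $\xi_-(E)\le\xi_+(E)$. The triangle inequality along $x_2,w_3,x_1,w_2$ shows that $\xi_+(E)\le3$.

**Theorem 5.2.** *Let $E$ be any normed space.*

*(a) If $1<\xi<\xi_-(E)$ then $\mathcal R_E(1,\xi)\ge T/2$.*

*(b) If $\xi>\xi_+(E)$ then $\mathcal R_E(N,\xi)\in\tilde{\mathcal O}(\sqrt{N^\alpha KT})$ for some finite $\alpha$. Here $\alpha$ and the hidden constant may depend on $E$ and $\xi$.*

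*Proof.* See Appendices C and D. $\square$

Every infinite-dimensional normed space contains almost isometric copies of each euclidean $\mathbb R^n$ (Dvoretzky, 1961). Orthogonal vectors then give $\xi_-(E)\ge\sqrt2$. So in infinite dimension the threshold always lies in $[\sqrt2,3]$.

### 5.3 The $\ell_p$ Norms

For these norms the two constants coincide. For $1\le p<\infty$ define
$$\xi_p:=\sup_X\left(\frac{\mathbb E|X|^p}{\mathbb E\,|(X+X')/2|^p}\right)^{1/p},$$
where $X$ ranges over nonzero real random variables with finitely many values, and $X'$ is an independent copy of $X$. Put $\xi_\infty:=3$.

**Theorem 5.3.** *For every $p\in[1,\infty]$ we have $\xi_-(\ell_p)=\xi_+(\ell_p)=\xi_p$. If $1\le p\le2$ then $\xi_p=2^{1/p}$. For every finite $p$,*
$$4^{-1/p}(1+\sqrt2)\le\xi_p\le8^{1/p}(1+\sqrt2).$$

*Proof.* See Appendix F. $\square$

In particular, the constant $3$ in Theorem 5.1 cannot be lowered.

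## 6 Conclusion

A boundary cover controls regret in every normed space once its balls are enlarged by more than $3$. We found the exact threshold for each $\ell_p$, and showed that spherical codes govern the cost of dimension in euclidean space.

We have not determined the best exponent of $N$ for non-euclidean norms, the behaviour exactly at the thresholds, or whether $\xi_-(E)=\xi_+(E)$ for every $E$. It also remains to be seen whether an efficient algorithm can reach these thresholds.

## A Proof of Theorem 3.1 and Preliminaries

Fix a policy and a boundary cover. If $y_s\ne y_t$, the extension cannot be locally constant along the whole segment $[x_s,x_t]\subseteq\mathcal X$, so this segment meets a ball of the cover. Hence the pairs $(x_t,y_t)$ with $t\notin\mathcal M$ form an admissible sequence.

Go through these pairs in order, starting from the empty $\sigma$, and append $(x_t,y_t)$ whenever $\pi(\sigma,x_t)\ne y_t$. Each such step strictly decreases $L(\sigma)$. Otherwise both $y_t$ and $\pi(\sigma,x_t)$ could be followed by trees of depth $L(\sigma)$, and joining them below $x_t$ would give a deeper tree. Since $\sigma$ stays admissible, at most $L$ pairs are appended.

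The expert that lists these trials and actions advises $y_t$ on every trial outside $\mathcal M$. Its loss exceeds that of $\boldsymbol y$ by at most $|\mathcal M|$. With $M$ experts, EXP4 has expected regret $\mathcal O(\sqrt{KT\ln M})$ against each of them (Auer et al., 2002, Theorem 7.1). Here $M\le(KT+1)^L$. $\blacksquare$

We now record the tools used to bound $L$.

**Definition A.1.** On a path $(x_1,y_1),\dots,(x_n,y_n)$ of a mistake tree, for $t\ge2$ let $\nu(t)<t$ index a nearest earlier point to $x_t$, with ties broken by least index. Put $\gamma_t:=\|x_t-x_{\nu(t)}\|$. We call $t$ a *conflict* if $y_t\ne y_{\nu(t)}$.

The two edges below a vertex carry distinct actions, so every mistake tree has a path on which all $t\ge2$ are conflicts.

**Lemma A.2.** *Suppose that $x,x'\notin\mathcal B(v,\xi r)$ and that $[x,x']$ meets $\mathcal B(v,r)$. Then*
$$\|x-x'\|>2(\xi-1)r\qquad\text{and}\qquad\|x-v\|\le\tfrac{\xi}{\xi-1}\|x-x'\|.$$
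*If $\xi\ge2$ then $\|x-v\|\le\|x-x'\|$.*

*Proof.* Let $q$ lie in both the segment and the ball. Both $\|x-q\|$ and $\|x'-q\|$ exceed $(\xi-1)r$, which gives the first claim. Also $\|x-v\|\le\|x-q\|+r$. Use $r<\|x-v\|/\xi$ for the second claim, and $r<\|x'-q\|$ for the third. $\square$

**Lemma A.3.** *Let $x\notin\mathcal B(v,\xi r)$ and $u:=(v-x)/\|v-x\|$. If $[x,x']$ meets $\mathcal B(v,r)$ then there is $h>0$ with*
$$\|x'-(x+hu)\|\le h/\xi\qquad\text{and}\qquad\tfrac12\|x'-x\|\le h\le\tfrac{\xi}{\xi-1}\|x'-x\|.$$

*Proof.* Choose $\lambda\in(0,1]$ with $\|x+\lambda(x'-x)-v\|\le r$, and put $h:=\|v-x\|/\lambda$. Dividing by $\lambda$ gives $\|x'-x-hu\|\le r/\lambda\le h/\xi$. The bounds on $h$ follow from the triangle inequality. $\square$

## B Proof of Theorem 4.1

Take a path of length $n$ on which all $t\ge2$ are conflicts, and fix a witness. Charge each $t\ge2$ to a ball that meets $[x_t,x_{\nu(t)}]$. We bound the number of charges to one ball, after translating and rescaling it to $\mathcal B(0,1)$.

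For each charged $t$ put
$$A_t:=\sqrt{\|x_t\|^2-1},\qquad B_t:=\sqrt{\|x_{\nu(t)}\|^2-1}.$$
The point of the segment nearest the origin has norm at most $1$, so it is not an endpoint. Pythagoras' theorem then gives
$$\gamma_t\ge A_t+B_t.\tag{1}$$
In particular, $A_t^2$ and $B_t^2$ lie in $[\xi^2-1,\,r_0^{-2}]$.

Define $\zeta>0$ by
$$5\zeta=\frac1{\xi'^2-1}-\frac1{\xi^2-1}.$$
Split the charged trials into $\mathcal O(\ln^2T)$ classes, each with numbers $A,B\ge\sqrt{\xi^2-1}$ such that its members satisfy
$$A^2\le A_t^2\le(1+\zeta)A^2,\qquad B^2\le B_t^2\le(1+\zeta)B^2.$$

**Lemma B.1.** *For each class there is $g>0$ such that its points are pairwise at least $2g$ apart and lie in a ball of squared radius $g^2\xi'^2/(\xi'^2-1)$.*

*Proof.* By (1), any two points of the class are at least $A+B$ apart.

If $A\le B$, take $g:=A$. Every point of the class has $\|x_t\|^2\le g^2(1+A^{-2}+\zeta)$.

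If $A>B$, take $g:=(A+B)/2$ and $\lambda:=(A-B)/(2B)$. Let $s$ be the first trial of the class, and put $q:=x_{\nu(s)}$. The point $q$ precedes every member $t$ of the class, so $\|x_t-q\|\ge\gamma_t\ge A_t+B$. Therefore
$$2\langle x_t,q\rangle\le2+A_t^2+B_s^2-(A_t+B)^2\le2-2AB+\zeta B^2.$$
Expanding the square gives
$$\|x_t+\lambda q\|^2\le(1+\lambda)^2+(A-\lambda B)^2+\zeta\big(A^2+\lambda(1+\lambda)B^2\big).$$
Now $1+\lambda=g/B$ and $A-\lambda B=g$. Also $A^2\le4g^2$ and $\lambda(1+\lambda)B^2\le g^2$. Hence
$$\|x_t+\lambda q\|^2\le g^2(1+B^{-2}+5\zeta).$$

In both cases the claim follows from $A^2,B^2\ge\xi^2-1$ and the choice of $\zeta$. $\square$

Map the ball of Lemma B.1 onto the unit ball by a translation and a dilation. Then lift each point $x$ to the unit vector $(x,\sqrt{1-\|x\|^2})\in\mathbb R^{d+1}$. Lifting does not decrease distances, so the squared distances are at least $4(1-\xi'^{-2})$. The midpoints therefore have norm at most $1/\xi'$, and the class has at most $S(d+1,\xi')$ members.

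Summing over classes and balls gives $L\in\mathcal O(S(d+1,\xi')\,N\ln^2T)$. Theorem 3.1 completes the proof. $\blacksquare$

The argument used only that the sequence is admissible and that every $t\ge2$ is a conflict. Both properties hold for the sequence $\sigma$ of Appendix A when $\pi$ is replaced by the nearest neighbour rule. This justifies the remark after Theorem 4.1.

## C Proofs of Theorems 4.2 and 5.2(a)

**Lemma C.1.** *Let $n\ge2$, and suppose that $\|z_i\|>1$ for all $i\in[n]$ and $\|z_i+z_j\|\le2$ for $i\ne j$. Every assignment of actions to the $z_i$ has an extension to their convex hull whose decision boundary lies in $\mathcal B(0,1)$.*

*Proof.* A probability vector with all entries at most $1/2$ is a mixture of vectors with two entries equal to $1/2$. So a convex combination of the $z_i$ with all weights at most $1/2$ lies in $\mathcal B(0,1)$.

Let $\mathcal X_i$ be the compact set of convex combinations in which $z_i$ has weight at least $1/2$. These sets cover the part of the hull outside $\mathcal B(0,1)$.

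Suppose that $x\in\mathcal X_i\cap\mathcal X_j$ with $i\ne j$. Then $x$ has one representation in which $z_i$ has weight at least $1/2$, and another in which it has weight at most $1/2$. Interpolating gives a representation with weight exactly $1/2$, so $x\in\mathcal B(0,1)$.

We may therefore give $\mathcal X_i\setminus\mathcal B(0,1)$ the action of $z_i$, and give action $1$ to the rest of the hull. Since the ball and the sets $\mathcal X_i$ are closed, this map is locally constant outside the ball. $\square$

*Proof of Theorem 5.2(a).* Choose $z_1,\dots,z_T$ with $\|z_i\|>\xi$ and $\|z_i+z_j\|\le2$ for $i\neq j$. For distinct $i,j,k$ we have
$$2z_i=(z_i+z_j)+(z_i+z_k)-(z_j+z_k),$$
so $\|z_i\|\le3$. Put $x_t:=z_t/6$ and let $\mathcal X$ be the convex hull of these points. By Lemma C.1, every policy has the boundary cover $\{\mathcal B(0,1/6)\}$, whose margin is empty.

Draw the $y_t$ independently and uniformly. Give action $y_t$ loss $0$ on trial $t$, and give all other actions loss $1$. Every Learner has average regret $(1-1/K)T\ge T/2$, so some fixed draw achieves this. $\blacksquare$

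**Lemma C.2.** *Suppose that $\mathcal X$ contains $H$ points for which every assignment of actions has a boundary cover, of at most $N$ balls with radii at least $r_0$, whose enlargements miss all $H$ points. Then $\mathcal R_E(N,\xi)\ge\frac1{40}\min\{T,\sqrt{HKT}\}$.*

*Proof.* We may assume that $H\le T$. Put $n:=\lfloor T/H\rfloor\ge T/(2H)$. There is a distribution over losses on $n$ trials that forces expected regret at least $\frac1{20}\min\{n,\sqrt{Kn}\}$ against the best action (Auer et al., 2002, Theorem 5.1).

Present each point for $n$ trials with an independent copy of these losses. On any remaining trials, repeat the first point with zero losses. Let the policy choose the best action at each point, and sum the $H$ bounds. $\square$

*Proof of Theorem 4.2.* For the second claim, place $H:=\min\{N,T\}$ points on a segment at spacing $1/H$. Between consecutive points, centre a ball of radius $1/(4\xi H)$ at the midpoint. Lemma C.2 applies.

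For the first claim, take a code of size $S(d-1,\xi'')$ and multiply it by $\xi''$. The resulting points $z_i\in\mathbb R^{d-1}$ satisfy Lemma C.1. Let $\mathcal Q$ be their hull and put $b:=2\xi\xi''$. For an integer $m\ge1$, consider the prism $\mathcal Q\times[0,mb]$ and the points $(z_i,(j-\frac12)b)$ with $j\in[m]$.

Given any assignment of actions, apply Lemma C.1 separately in each of the $m$ slabs of height $b$, ignoring the last coordinate. The decision boundary then lies in the union of two sets.

- The first is the cylinder of radius $1$ about the axis. Fix $r\in(1,\xi''/\xi)$. The cylinder is covered by $\mathcal O(m)$ balls of radius $r$, centred on the axis at spacing $2\sqrt{r^2-1}$. Our points are at distance $\xi''>\xi r$ from the axis.
- The second consists of the sections $\mathcal Q\times\{jb\}$. Each lies in $\mathcal B((0,jb),\xi'')$. Our points are further than $b/2=\xi\xi''$ from these centres.

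Thus $\mathcal O(m)$ balls serve $m\,S(d-1,\xi'')$ points. If $N$ exceeds a constant, take $m\in\Theta(\min\{N,T\})$ so that at most $N$ balls are used. After rescaling to diameter $1$, the radii are $\Omega(1/T)$ and hence at least $r_0$. If $N$ is below that constant, use $\mathcal Q$ with its single ball. In both cases Lemma C.2 gives the bound. $\blacksquare$

## D Proofs of Theorems 5.1(a) and 5.2(b)

Fix $\xi'\in(1,\xi)$, to be chosen below, and put $\eta:=1/\xi'-1/\xi$. In a mistake tree of depth $n\ge2$, follow a path on which all $t\ge2$ are conflicts, and fix a witness.

By Lemma A.2, every $\gamma_t$ lies in $[2(\xi-1)r_0,1]$. Group the trials by the value of $\gamma_t$ up to a factor $1+\eta$, and by a ball meeting $[x_t,x_{\nu(t)}]$. Let $\mathcal Z$ be the largest group, so that
$$n\le1+\mathcal O(N\ln T)\,|\mathcal Z|.\tag{2}$$
Say that $\gamma\le\gamma_t<(1+\eta)\gamma$ on $\mathcal Z$. The points of $\mathcal Z$ are pairwise at least $\gamma$ apart. By Lemma A.2 their diameter is $\mathcal O(\gamma)$, and it is less than $2(1+\eta)\gamma$ when $\xi\ge2$.

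**Lemma D.1.** *There is a set $\mathcal H$ of $G\in\mathcal O(1)$ positive numbers with the following property. For every $t\in\mathcal Z$, the earlier members of $\mathcal Z$ can be split into at most $2NG$ parts. Each part has a point $w\in E$ and a number $H\in\mathcal H$ such that $\|x_t-w\|=H$, and $\|x_s-w\|\le H/\xi'$ for all $s$ in the part.*

*Proof.* Either edge below the vertex $x_t$ gives an admissible sequence. Take a witness for each. This gives at most $2N$ balls, and their enlargements all miss $x_t$. For every $s<t$, one of the two edge actions differs from $y_s$, so $[x_t,x_s]$ meets one of these balls.

For each earlier $s\in\mathcal Z$, choose such a ball and apply Lemma A.3 to obtain $u$ and $h$. We have $\gamma/2\le h\in\mathcal O(\gamma)$. Round $h$ up to an integer power $H$ of $1+\eta$. Over all $s$ and $t$, only $\mathcal O(1)$ values of $H$ can occur.

Split the trials $s$ according to the ball and the value $H$. For each part put $w:=x_t+Hu$. Then
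$$\|x_s-w\|\le h/\xi+(H-h)\le H/\xi+\eta H=H/\xi'.\qquad\square$$

Put $\mathcal Z_0:=\mathcal Z$. While $|\mathcal Z_{i-1}|\ge2$, let $t_i$ be its last trial and apply Lemma D.1 to $t_i$. Let $\mathcal Z_i$ be the largest intersection of a part with $\mathcal Z_{i-1}$, and let $w_i$ and $H_i$ belong to that part. Then
$$|\mathcal Z_i|\ge\frac{|\mathcal Z_{i-1}|-1}{2NG}\ge\frac{|\mathcal Z_{i-1}|}{4NG}.$$
The process stops after some number $m$ of steps, with $|\mathcal Z_m|=1$. By (2),
$$n\le1+\mathcal O(N\ln T)\,(4NG)^m.\tag{3}$$

*Proof of Theorem 5.2(b).* Choose $\xi'>\xi_+(E)$, so that $\xi'$-scatterings have length at most some $\Lambda<\infty$. We have $\|x_{t_i}-w_i\|=H_i$, and $\|x_{t_j}-w_i\|\le H_i/\xi'$ whenever $j>i$. So the pairs $(x_{t_i},w_i)$ with a common value of $H_i$ form a $\xi'$-scattering, after reversing their order and rescaling. Hence $m\le G\Lambda$. Apply (3) and Theorem 3.1. $\blacksquare$

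*Proof of Theorem 5.1(a).* Choose $\xi'>3$ so close to $\xi$ that
$$\big((\xi'-1)/2\big)^{m_0}\ge2(1+\eta).$$
Let $D_i$ be the diameter of the points of $\mathcal Z_i$. Then $D_i\le2H_i/\xi'$. Also $D_{i-1}\ge H_i(1-1/\xi')$, by comparing $x_{t_i}$ with any point of $\mathcal Z_i$. Therefore
$$D_i\le\frac{2}{\xi'-1}\,D_{i-1}.$$
If the process reaches step $m_0$, then $D_{m_0}<\gamma$ and $\mathcal Z_{m_0}$ is a single trial. So $m\le m_0$. Apply (3) and Theorem 3.1. $\blacksquare$

## E Proof of Theorem 5.1(b)

Put $k:=\lfloor\log_4(\xi/8)\rfloor\ge1$, and take a mistake tree of depth $n\ge2$. On any path, define the *scale* of a trial $t$ with $\gamma_t>0$ to be the integer power $\gamma$ of $2$ with $\gamma\le\gamma_t<2\gamma$.

For a trial $s$ of scale $\gamma$ and for $0\le j<k$, let $\mathcal W(s,j)$ be the set of later trials $t$ of the same scale with $\|x_t-x_s\|\le4^{j+1}\gamma$. If $s$ has no scale, let this set be empty. Put $b:=\ln(2nk+2)\ge1$.

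**Lemma E.1.** *There is a path with at least $(n-1)/4-b$ conflicts on which, for all $s$ and $j$, at least $|\mathcal W(s,j)|/4-b$ trials $t\in\mathcal W(s,j)$ have $y_t\ne y_s$.*

*Proof.* Choose the path by fair coin tosses. Fix $s$ and $j$. For $t>s$, let $I_t$ indicate that $t\in\mathcal W(s,j)$, and let $Y_t$ indicate that $y_t\ne y_s$.

The value $I_t$ is determined before the toss at $t$, and $Y_t=1$ with conditional probability at least $1/2$. Since $e^{1/4}(1+e^{-1})/2<1$,
$$\mathbb E\exp\Big(\sum_tI_t(1/4-Y_t)\Big)\le1.$$
By Markov's inequality, the claim for $(s,j)$ fails with probability at most $e^{-b}$. The same argument applies to the number of conflicts. There are at most $nk+1$ claims, so all hold with probability at least $1/2$. $\square$

Fix this path and a witness. By Lemma A.2, the conflicts occupy $\mathcal O(\ln T)$ scales. Fix one scale $\gamma$, and put $R_j:=2\cdot4^j\gamma$. Points of this scale are pairwise at least $\gamma$ apart, and $R_j\le\xi\gamma/16$ for $j<k$. Below, *centres* are those of the witness, counted with multiplicity.

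**Lemma E.2.** *Let $j<k$. Let $\mathcal S$ be a set of at least $16b$ trials of scale $\gamma$ whose points lie in a ball of radius $R_j$. Then each of these points has at least $|\mathcal S|/(8\xi)$ centres within distance $R_{j+1}$.*

*Proof.* Let $s$ be the first trial of $\mathcal S$. Then $\mathcal S\setminus\{s\}\subseteq\mathcal W(s,j)$. So at least
$$(|\mathcal S|-1)/4-b\ge|\mathcal S|/8$$
trials $t\in\mathcal W(s,j)$ have $y_t\ne y_s$. For each of them, $[x_s,x_t]$ meets a witness ball. By Lemma A.2 its centre is within $2R_j$ of $x_s$, and hence within $4R_j=R_{j+1}$ of every point of $\mathcal S$.

It remains to show that one ball meets at most $\xi$ of these segments. By Lemma A.3, each corresponding $x_t$ is within $4R_j/\xi\le\gamma/4$ of a point $x_s+hu$, where $0<h\le4R_j$ and the unit vector $u$ is fixed. The values of $h$ are therefore at least $\gamma/2$ apart. There are at most $1+8R_j/\gamma\le\xi$ of them. $\square$

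Put $d_j:=(2N)^{j/k}$. Let $\mathcal U_j$ be the set of conflicts of scale $\gamma$ whose points have at least $d_j$ centres within distance $R_j$. By Lemma A.2, $\mathcal U_0$ contains every conflict of this scale. Since $d_k>N$, the set $\mathcal U_k$ is empty.

For $j<k$ put $\mathcal V_j:=\mathcal U_j\setminus\mathcal U_{j+1}$. No centre has $16b\xi d_{j+1}$ points of $\mathcal V_j$ within distance $R_j$, because Lemma E.2 would then place them in $\mathcal U_{j+1}$. Counting pairs of a point and a nearby centre gives
$$|\mathcal V_j|\,d_j\le16b\xi N\,d_{j+1}.$$
The sets $\mathcal V_j$ cover $\mathcal U_0$, so $|\mathcal U_0|\le16kb\xi N(2N)^{1/k}$.

Summing over scales and using Lemma E.1, we get $n\in\mathcal O(N^{1+1/k}\ln T\ln n)$. Hence $L\in\tilde{\mathcal O}(N^{1+1/k})$, and Theorem 3.1 applies. $\blacksquare$

## F Proof of Theorem 5.3

In $\ell_\infty$, let $z_i$ have $i$-th coordinate $3$ and all other coordinates $-1$. Then $\|z_i\|=3$ and $\|z_i+z_j\|=2$. Since $\xi_-\le\xi_+\le3$, this settles $p=\infty$. From now on $p$ is finite.

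**Lemma F.1.** *We have $\xi_p\le\xi_-(\ell_p)$.*

*Proof.* Normalise $X$ so that $\mathbb E|(X+X')/2|^p=1$. Let $z_1,\dots,z_n$ be independent copies of $X$ on a finite probability space. The $L_p$ space of a finite probability space embeds isometrically in $\ell_p$. There $\|z_i\|^p=\mathbb E|X|^p$ and $\|z_i+z_j\|=2$ for $i\ne j$. $\square$

The converse uses two published facts.

- An ultrapower of $\ell_p$ is isometric to a space $L_p(\mu)$ (Dacunha-Castelle & Krivine, 1972).
- For $1\le p<\infty$, the space $L_p(\mu)$ is *stable*: bounded sequences satisfy $\lim_i\lim_j\|x_j-w_i\|=\lim_j\lim_i\|x_j-w_i\|$, with limits along free ultrafilters (Krivine & Maurey, 1981).

**Lemma F.2.** *We have $\xi_+(\ell_p)\le\xi_p$.*

*Proof.* Suppose that $\ell_p$ has arbitrarily long $\xi$-scatterings. Translate each so that $x_1=0$, and then discard its first and last pairs. The remaining vectors satisfy $\|w_i\|\le1$ and $\|x_i\|\le2$. Passing to an ultrapower gives an infinite $\xi$-scattering in some $L_p(\mu)$, with the same bounds.

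Fix $\delta>0$. By Ramsey's theorem there is an infinite subsequence on which the distances $\|x_j-w_i\|$ with $j>i$ are either all at most $1+\delta$ or all greater than $1+\delta$. The distances with $j<i$ are at most $1$, so stability excludes the second case.

On this subsequence put $z_i:=x_i-w_i$. Then $\xi\le\|z_i\|\le3$, and for $i\ne j$,
$$\|z_i+z_j\|\le\|x_i-w_j\|+\|x_j-w_i\|\le2+\delta.$$
For each point $\omega$ of the measure space, apply the definition of $\xi_p$ to the uniform distribution on $z_1(\omega),\dots,z_n(\omega)$. Integrating over $\omega$ gives
$$\xi^p\le\frac1n\sum_i\|z_i\|^p\le\frac{\xi_p^p}{n^2}\sum_{i,j}\Big\|\frac{z_i+z_j}2\Big\|^p\le\xi_p^p\Big((1+\delta)^p+\frac{3^p}n\Big).$$
Let $n\to\infty$ and then $\delta\to0$. $\square$

Thus $\xi_-(\ell_p)=\xi_+(\ell_p)=\xi_p$. It remains to evaluate this constant. We include the elementary moment estimates for completeness and do not claim that they are new.

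**Lemma F.3.** *For $1\le p\le2$ we have $\xi_p=2^{1/p}$.*

*Proof.* A uniform random sign gives the lower bound. For the upper bound we need
$$\mathbb E|2X|^p\le2\,\mathbb E|X+X'|^p.$$
For $p=2$, expand the square. For $p<2$, integrate the inequality
$$\mathbb E[1-\cos2sX]=2-2\,\mathbb E\cos^2sX\le2-2(\mathbb E\cos sX)^2+2(\mathbb E\sin sX)^2=2\,\mathbb E[1-\cos s(X+X')]$$
using $|x|^p=c_p\int_0^\infty(1-\cos sx)\,s^{-1-p}\,ds$, where $c_p>0$. $\square$

**Lemma F.4.** *With $\kappa:=1+\sqrt2$, we have $\kappa^p/4\le\xi_p^p\le8\kappa^p$.*

*Proof.* Note that $1-\kappa^{-2}=2/\kappa$. Let $X$ equal $1$ with probability $\kappa^{-p}$, and $-\kappa^{-2}$ otherwise. Then $\mathbb E|X|^p\ge\kappa^{-p}$ and $\mathbb E|(X+X')/2|^p\le4\kappa^{-2p}$. This gives the lower bound.

For the upper bound, take any $X$ with $\mathbb E|(X+X')/2|^p=1$, and put $c:=4^{1/p}$. Write $x_+:=\max\{x,0\}$. We have $\mathbb P[X<-c]^2c^p\le1$, so $\mathbb P[X'\ge-c]\ge1/2$. Restricting to this event gives
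$$\mathbb E(X-c)_+^p\le2^{p+1}.$$
When $x\ge c\kappa^2$ we have $x\le\kappa(x-c)/2$. So values in this range contribute at most $2\kappa^p$ to $\mathbb E|X|^p$.

By the inequality of arithmetic and geometric means,
$$\big(\mathbb EX_+^{p/2}\big)^2=\mathbb E(X_+X'_+)^{p/2}\le1.$$
So values in $[0,c\kappa^2]$ contribute at most $(c\kappa^2)^{p/2}=2\kappa^p$. The same two bounds apply to $-X$, and hence $\mathbb E|X|^p\le8\kappa^p$. $\square$

Theorem 5.3 follows from Lemmas F.1 to F.4. $\blacksquare$
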